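# About 2√k Generic Expertise Levels Are Necessary and Sufficient for Root-n Imitation in ILEED's Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-action model of ILEED (Beliaev et al., 2022), the optimal policy at a state is a mixture of $k$ Gaussians, and a demonstrator with expertise $\rho\in(0,1)$ divides every component covariance by $\rho$. Existing theory gives conditions under which this policy is identified. We ask when it can be recovered at rate $n^{-1/2}$ in total variation from $n$ actions per demonstrator, uniformly over mixtures with bounded parameters and no separation.

The answer depends on the number $m$ of distinct expertise levels. If $m\le\lfloor2\sqrt k\rfloor-2$, every learner is polynomially slower, whatever the levels are and even if it is told all of them. If $m\ge\lfloor2\sqrt k\rfloor$, then for almost every choice of levels, a moment estimator that is told two of them recovers the policy and the other levels at rate $n^{-1/2}$. An algebraic criterion decides the remaining value of $m$ for almost all levels. Covering every choice of distinct levels takes exactly $k$ of them. For fixed $m$ and known levels, error $\varepsilon$ costs $\varepsilon^{-\Theta(k)}$ samples.

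## 1 Introduction

Robot demonstrations often come from several operators, none of whom is perfect. ILEED (Beliaev et al., 2022) handles such data by fitting a policy together with an expertise level for each operator. Its analysis shows that the loss is proper, and strictly proper under conditions on a known state embedding. These guarantees concern infinite data. How far can they be strengthened with finite data?

With a perfect demonstrator, a Gaussian mixture policy can be learned to total variation $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ actions, however much its components overlap (Ashtiani et al., 2018). One might expect the same from an imperfect demonstrator of known expertise. However, consider the policies
$$\tfrac12\mathcal N(-t,2)+\tfrac12\mathcal N(t,2)\qquad\text{and}\qquad\mathcal N(0,2+\rho t^2).$$
Their variances differ by $(1-\rho)t^2$. A demonstrator with expertise $\rho$ turns them into distributions with the same first three moments, and distinguishing these takes order $t^{-8}$ samples. Error $\varepsilon$ therefore costs order $\varepsilon^{-4}$ samples. A second demonstrator with different expertise, even a worse one, separates this pair by its variance. We determine how many demonstrators are needed to separate all pairs.

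*The main idea is that the demonstrators' moment generating functions are restrictions of one bivariate function to different parabolas.* Confusable policies correspond to polynomials that vanish on these parabolas. The number of components needed to realize such a polynomial is determined by the signature of a quadratic form.

We prove the following for bounded, unseparated mixtures at a single state.

- **A threshold.** With at most $\lfloor2\sqrt k\rfloor-2$ levels, the rate $n^{-1/2}$ is impossible. It holds for almost every choice of at least $\lfloor2\sqrt k\rfloor$ levels. It holds for every choice of distinct levels exactly when $m\ge k$.
- **The cost below the threshold.** For known levels and $k\ge(m+1)^2/2$, the sample complexity is $\varepsilon^{-\Omega(k/m^2)}$ and $\varepsilon^{-O(k/m)}$.
- **The cost of estimating expertise.** Our $n^{-1/2}$ guarantees need only two known levels. With one known level, scalar actions and $k\ge2$, order $\varepsilon^{-2k}$ samples are necessary for every fixed $m$.

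## 2 Related Work

**Imitation from Imperfect Demonstrators.** Beliaev and Pedarsani (2025) extend ILEED to inverse reinforcement learning and prove properness there. Pan et al. (2026) replace its uniform noise by an unknown suboptimal policy. Sriraman et al. (2026) and arXiv:2612.38141 give sample complexity bounds under noisy expert feedback. We know of no earlier rates for ILEED's covariance-scaling model.

**Estimation of Gaussian Mixtures.** Kalai et al. (2010) and Moitra and Valiant (2010) show by counting zeros that $4k-2$ moments identify a univariate mixture. Hardt and Price (2015) and Wu and Yang (2020) derive lower bounds from matched moments. Ho and Nguyen (2016) trace slow rates to the heat equation, which also drives the example above.

The closest sharp results are in arXiv:2612.46005 (see also arXiv:2612.49006). From samples of one mixture, the minimax Wasserstein rate is $n^{-1/(8k-4)}$ for the mixing measure and $n^{-1/(4k-2)}$ for its covariance marginal. Our upper bound at $m=1$ has the latter exponent, and we claim no novelty for that case. Our subject is what changes when the same mixture is seen at several scalings.

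Ho et al. (2019) show that dependence on covariates can remove the heat-equation degeneracy in mixtures of experts. Their rates concern parameters near a fixed true mixture. Here two levels already remove that first-order degeneracy, yet about $2\sqrt k$ are needed for a uniform $n^{-1/2}$ rate.

**Borrowed Tools.** We use the zero count and the moment-matching method above, and an induction over clusters of atoms in the spirit of Heinrich and Kahn (2018). We also use Macaulay's inverse systems and the approximation of commuting matrices due to Motzkin and Taussky (1955). Counting signs of coefficients through a quadratic form is classical; see Reznick (2010).

## 3 Limits of Joint Estimation of Policy and Expertise

### 3.1 Problem Setup

**Demonstrator Model.** Fix a state and an action space $\mathbb R^D$. Let $\mathcal G_k$ be the set of probability measures $G=\sum_{j=1}^k\alpha_j\delta_{(\mu_j,\Sigma_j)}$ with $\|\mu_j\|\le1$ and $I\preceq\Sigma_j\preceq3I$. Weights may vanish and components may coincide. Put
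$$\pi_{G,\tau}=\sum_j\alpha_j\,\mathcal N(\mu_j,\tau\Sigma_j).$$
The optimal policy is $\pi_G=\pi_{G,1}$. The demonstrators have distinct levels $\rho_1,\dots,\rho_m\in(0,1)$. Demonstrator $i$ follows $\pi_{G,\tau_i}$, where $\tau_i=1/\rho_i$. This is Eq. 3 of Beliaev et al. (2022).

**Dataset.** Each demonstrator supplies $n$ independent actions. Demonstrators who share a level can be pooled. Constants $c,C>0$ may depend on $k,D,\rho$, but not on $n$ or $G$. "Almost every" refers to Lebesgue measure.

**Learners.** For lower bounds we reveal $\rho$ and allow any learner:
$$R_n=\inf_{\hat\pi}\sup_{G\in\mathcal G_k}\mathbb E\,\mathrm{TV}(\hat\pi,\pi_G).$$
Such bounds apply in particular when ILEED's state and demonstrator embeddings are known.

For upper bounds we use a specific estimator. Let
$$\mathcal T=\{\tau'\in[1,\infty)^m:\ \tau_i'=\tau_i\text{ for }i\le\min(2,m)\}.$$
The *moment estimator* $(\hat G,\hat\tau)\in\mathcal G_k\times\mathcal T$ minimizes the largest discrepancy between model and empirical moments, over all demonstrators and all monomials of degree at most $4k-2$. It uses at most two of the true levels. Set $\hat\rho_i=1/\hat\tau_i$.

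We call $\rho$ **fast** if
$$\sup_{G\in\mathcal G_k}\mathbb E\Big[\mathrm{TV}(\pi_{\hat G},\pi_G)+\max_i|\hat\rho_i-\rho_i|\Big]\le Cn^{-1/2}.$$
We call $\rho$ **slow** if $R_n\ge cn^{-\beta}$ for some $\beta<1/2$.

### 3.2 Learning the Policy from $m$ Expertise Levels

**Theorem 3.1.** *For all $k,m,D\ge1$:*

- *(a) If $k\ge\lfloor(m+2)^2/4\rfloor$, every $\rho$ is slow.*
- *(b) If $k<(m+1)(m+2)/4$, almost every $\rho$ is fast.*
- *(c) If $m\ge k$, every $\rho$ is fast. If $m<k$, some $\rho$ is slow.*
- *(d) Let $k=3$ and $m=2$. Almost every pair $\rho_1>\rho_2$ with $\rho_1/\rho_2<5+2\sqrt6$ is fast, and every pair with a larger ratio than $5+2\sqrt6$ is slow.*

Parts (a) and (b) cover every $m$ except possibly $\lfloor2\sqrt k\rfloor-1$. Part (d) shows that at this value both outcomes can have positive measure. So no condition on $(k,m)$ alone settles every case.

| Components $k$ | 2 | 3 | 5 | 10 | 100 |
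|---|---|---|---|---|---|
| Always slow for $m\le$ | 1 | 1 | 2 | 4 | 18 |
| Almost always fast for $m\ge$ | 2 | 3 | 4 | 5 | 19 |
| Always fast exactly for $m\ge$ | 2 | 3 | 5 | 10 | 100 |

Further below the threshold we obtain explicit exponents.

**Theorem 3.2.** *Let $q=\lfloor2k/(m+1)\rfloor$. For every $\rho$,*
$$R_n\ge c\,n^{-m/(2q)}\ \text{ if }q>m,\qquad R_n\le C\,n^{-m/(4k-2)}\ \text{ if }m\le2k-1.$$

For scalar actions, the two known levels cannot be reduced to one.

**Proposition 3.3.** *Let $D=1$ and $k\ge2$. Fix any $m$ and $\rho$, and a neighborhood $U$ of $\rho$ in $\{\rho':\rho_1'=\rho_1\}$. A learner that knows only that the levels lie in $U$ has worst-case expected total variation error at least $c_U\,n^{-1/(2k)}$.*

### 3.3 A Criterion for the Root-n Rate

For $p=(\mu,v)\in\mathbb R^2$, write $e_p=e^{\mu x+vy}$. For a finitely supported signed measure $\nu$ on $\mathbb R^2$, put
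$$F_\nu(x,y)=\int e_p\,d\nu(p),\qquad F|_\tau(x)=F(x,\tau x^2/2).$$
When $D=1$, $F_G|_\tau$ is the moment generating function of $\pi_{G,\tau}$. A polynomial vanishes on all $m$ observed parabolas exactly when it is a multiple of
$$\Pi(x,y)=\prod_{i=1}^m\big(y-\tau_ix^2/2\big).$$

To a power series $F$ we attach the quadratic form
$$Q_F(g)=\big(g(\partial_x,\partial_y)^2F\big)(0,0),\qquad g\in\mathbb R[\mu,v].$$
Let $\iota(F)$ be the largest dimension of a subspace on which $Q_F$ is positive definite or negative definite. Define
$$k^\star(\rho)=\min\{\iota(P):\ P\ne0\text{ is a real polynomial multiple of }\Pi\}.$$

**Theorem 3.4.**

- *(a) If $k<k^\star(\rho)$, then $\rho$ is fast.*
- *(b) If some polynomial multiple $P$ of $\Pi$ has $\iota(P)\le k$ and $P|_1\not\equiv0$, then $\rho$ is slow.*
- *(c) Almost every $\rho$ is slow for all $k\ge k^\star(\rho)$.*

The form $Q_F$ is relevant because $Q_{F_\nu}(g)=\int g^2d\nu$. A difference of two $k$-component mixtures therefore has $\iota\le k$, and this survives rescaling and limits. Part (b) rests on a converse: a polynomial that vanishes at the origin and has $\iota\le k$ is such a limit.

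**Proposition 3.5.** *For every $\rho$,*
$$m+1\le k^\star(\rho)\le\iota(\Pi)\le\lfloor(m+2)^2/4\rfloor.$$
*For almost every $\rho$ we have $k^\star(\rho)\ge(m+1)(m+2)/4$, and also $k^\star(\rho)=\iota(\Pi)$ if $m=2$.*

**Remark 3.6.** At our state, the excess ILEED loss of $(G',\tau')$ is
$$\Delta=\frac1m\sum_i\mathrm{KL}(\pi_{G,\tau_i}\|\pi_{G',\tau_i'}).$$
When $k<k^\star(\rho)$, the proofs give $\Delta\ge c\,\mathrm{TV}(\pi_G,\pi_{G'})^2$ on $\mathcal G_k\times\mathcal T$. This is a quadratic form of strict properness. In the case of Theorem 3.4(b), they give pairs with $\tau'=\tau$ and $\Delta/\mathrm{TV}^2\to0$, so this strengthening is false.

Appendix A works out an example, and Appendix B contains the proofs.

## 4 Discussion

**Summary.** In this model, the rate of imitation is governed by the diversity of expertise. For $k\ge2$, one demonstrator with expertise $0.99$ gives a polynomially slower worst-case rate than $k$ demonstrators with distinct levels below $0.1$.

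**Limitations and Future Work.** Below the threshold we do not determine how the exponent depends on $m$: our bounds have orders $k/m^2$ and $k/m$. The exponent in Theorem 3.1(a) and the constants in the upper bounds are not explicit, and we make no claim of computational efficiency. The hard instances have nearly coincident components, so the lower bounds do not concern well-separated mixtures. Finally, we study one state. Policy classes that share information across states may behave differently.

## A Concrete Example with Two Demonstrators

From now on, $x$ and $\mu$ have *degree* 1, while $y$ and $v$ have degree 2. "Homogeneous" refers to this grading. Thus $\Pi$ is homogeneous of degree $2m$.

For $m=2$, the form $Q_\Pi$ pairs degree $j$ only with degree $4-j$. The pairings of degrees $(0,4)$ and $(1,3)$ have rank one, so each contributes one positive and one negative square. On the degree-2 basis $(\mu^2,v)$, the matrix is
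$$\begin{pmatrix}6\tau_1\tau_2&-(\tau_1+\tau_2)\\-(\tau_1+\tau_2)&2\end{pmatrix},$$
with determinant $12\tau_1\tau_2-(\tau_1+\tau_2)^2$. Hence $\iota(\Pi)=4$ when $1<\rho_1/\rho_2<5+2\sqrt6$, and $\iota(\Pi)=3$ when $\rho_1/\rho_2>5+2\sqrt6$.

## B Proofs

### B.1 Preliminaries

We use three standard results.

**(F1)** A nontrivial linear combination of $K$ univariate Gaussian densities with distinct variances has at most $2K-2$ zeros (Kalai et al., 2010). Sign changes persist under small perturbations. So any pointwise limit of linear combinations of $K$ Gaussian densities has at most $2K-2$ sign changes.

**(F2)** A semialgebraic family of nonempty sets indexed by $t\in(0,1)$ has a semialgebraic selection. A semialgebraic function of $t$ has a convergent Puiseux expansion for small $t>0$, with no negative exponents if it is bounded (van den Dries, 1998; Bochnak et al., 1998).

**(F3)** For nonzero homogeneous $P\in\mathbb R[x,y]$, the ideal $\mathrm{Ann}(P)=\{g:g(\partial)P=0\}$ is generated by a regular sequence of two homogeneous polynomials. Indeed, it is Gorenstein by Macaulay duality, and Gorenstein ideals of codimension two are complete intersections by Serre's theorem (Eisenbud, 1995, Chapter 21).

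We also use three elementary facts.

- Distinct $e_p$ are linearly independent over $\mathbb R[x,y]$. For $\tau>0$, their restrictions $e_p|_\tau$ are linearly independent over $\mathbb R[x]$. Both claims follow by comparing growth.
- If $F_t\to F$ coefficientwise, then $\iota(F)\le\liminf\iota(F_t)$. This holds because definiteness on a finite-dimensional subspace is an open condition.
- For a polynomial $P$, let $V_P$ be the span of its partial derivatives of all orders, including $P$. The kernel of $Q_P$ is $\mathrm{Ann}(P)$, so its rank is $\dim V_P$. Hence
$$\iota(P)\ge\tfrac12\dim V_P.\tag{1}$$

An *arc* is a family whose parameters are bounded convergent Puiseux series in $t$. We write $\mathrm{ord}$ for the smallest exponent of $t$ in an expansion, with $\mathrm{ord}\,0=\infty$.

Along an arc, $\mathrm{ord}\,F_\nu$ is the least order of a Taylor coefficient of $F_\nu$. The coefficient of each power of $t$ has the form $\sum_pP_pe_p$, where the $P_p$ are polynomials and $p$ ranges over the limits of the atoms. Likewise, if the limiting variances are positive, a signed Gaussian mixture density expands with coefficients that are finite sums of polynomials times Gaussian densities. Moments and Laplace transforms can be taken term by term, by differentiation under the integral.

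### B.2 Lower Bounds

**Lemma B.1.** *Let $f_t,f_t'$ be arcs of univariate Gaussian mixtures whose components all tend to $\mathcal N(0,s)$, with $s>0$. Suppose the difference of their moment generating functions has order $r$. Then, for small $t$, $\mathrm{TV}(f_t,f_t')\ge ct^r$ and $\mathrm{KL}(f_t\|f_t')\le Ct^{2r}$.*

*Proof.* Reparametrize so that all exponents are integers. The Laplace transform is injective, so the first nonzero Taylor coefficient of $f_t-f_t'$ in $t$ is the $r$-th. Fatou's lemma gives the first bound.

For small $t$, Taylor's theorem gives $|f_t-f_t'|(z)\le Ct^re^{-0.45z^2/s}$, while $f_t'(z)\ge ce^{-0.55z^2/s}$. Hence $\mathrm{KL}\le\chi^2\le Ct^{2r}$. ∎

**Lemma B.2.** *Let $\nu_t$ be an arc of differences of two probability measures on $\mathbb R^2$, each with at most $k$ atoms, all tending to the origin. Suppose that $\mathrm{ord}\,F_{\nu_t}|_1=r_0$ and $\mathrm{ord}\,F_{\nu_t}|_{\tau_i}\ge r_1>r_0$ for all $i$. Then $R_n\ge cn^{-r_0/(2r_1)}$.*

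*Proof.* Translate both measures by $(0,2)$. This multiplies $F_{\nu_t}$ by $e^{2y}$, changes no order, and gives members of $\mathcal G_k$ for small $t$. If $D>1$, append independent $\mathcal N(0,2)$ coordinates to every component.

By Lemma B.1, the two policies are at distance at least $ct^{r_0}$, and the two datasets have KL divergence at most $Cnt^{2r_1}$. Take $t$ to be a small multiple of $n^{-1/(2r_1)}$ and apply Le Cam's two-point bound. ∎

The lemma also applies to a fixed $\nu$ of total mass zero with at most $k$ weights of each sign, if we read $\mathrm{ord}$ as the order of vanishing at $x=0$. To see this, normalize $\nu$ and move each atom to $(t\mu,t^2v)$. This replaces $F_\nu|_\tau(x)$ by a constant multiple of $F_\nu|_\tau(tx)$.

Next we need the Motzkin–Taussky theorem with real eigenvalues. We include a proof, which uses the triangular structure of a centralizer as in Basili (2003).

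**Lemma B.3.** *Two commuting operators $A,B$ with real spectra on a finite-dimensional real space $V$ are a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.*

*Proof.* Induct on $\dim V$. If either operator has two distinct eigenvalues, split $V$ into its generalized eigenspaces and use induction. Otherwise subtract scalars so that both are nilpotent. Let $s$ be least with $B^s=0$.

If $s=\dim V$, then $B$ is one Jordan block and $A=g(B)$ for a polynomial $g$. Approximate $B$ by $B'$ with distinct real eigenvalues, and take $A'=g(B')$.

Suppose $s<\dim V$. Since $A$ is nilpotent on $V/\ker B^{s-1}$, there is $u$ with $B^{s-1}u\ne0$ and $B^{s-1}Au=0$. The Jordan chain $u,Bu,\dots,B^{s-1}u$ has maximal length, so its span has a $B$-invariant complement. Let $E$ be the projection onto this span along that complement. Then $A+\epsilon E$ commutes with $B$.

For $1\le j\le s$, consider the line spanned by $B^{s-j}u$ in $\ker B^j/\ker B^{j-1}$. On this quotient, $A$ kills the line and $E$ projects onto it. So $A+\epsilon E$ equals $\epsilon$ on the line and is nilpotent modulo the line. Its eigenvalues on $V$ are therefore $\epsilon$, with multiplicity $s$, and $0$. The first case now applies to $(A+\epsilon E,B)$. Let $\epsilon\to0$. ∎

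**Proof of Theorem 3.4(b).** Let $K=\dim V_P$. On $V_P$, the operators $A=\partial_x$ and $B=\partial_y$ commute and are nilpotent. If $\ell$ denotes evaluation at the origin, Taylor's formula reads $P(x,y)=\ell(e^{xA+yB}P)$.

By Lemma B.3, for each $t$ there are simultaneously diagonalizable $A_t,B_t$ within $t$ of $A,B$. By (F2), choose their eigenbasis and eigenvalues semialgebraically in $t$. Then
$$F_t:=\ell(e^{xA_t+yB_t}P)=\sum_{j=1}^Kc_j(t)\,e_{p_j(t)}$$
with $c_j,p_j$ semialgebraic. We have $p_j(t)\to0$ and $\sum_jc_j=P(0,0)=0$. Every Taylor coefficient of $F_t-P$ is $O(t)$.

Let $Q_P$ have $K_+$ positive and $K_-$ negative squares, so that $K_++K_-=K$. We have $Q_{F_t}(g)=\sum_jc_jg(p_j)^2$ and $Q_{F_t}\to Q_P$. So for small $t$, at least $K_+$ of the $c_j$ are positive and at least $K_-$ are negative. There are only $K$ of them, so both counts are exact. Each count is at most $\iota(P)\le k$.

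Let $Z(t)$ be the sum of the positive $c_j$. If $Z$ were bounded, $F_t$ would tend to $0$ rather than $P$. Hence $\mathrm{ord}\,Z=-r$ for some $r>0$.

Now $F_t/Z$ comes from an arc as in Lemma B.2. Its restriction at $\tau=1$ has order $r$, because $P|_1\not\equiv0$. Its restriction at each $\tau_i$ has order at least $r+1$, because $P|_{\tau_i}\equiv0$. Thus $R_n\ge cn^{-r/(2r+2)}$. ∎

**Proof of Theorem 3.4(c).** The substitution $P_\lambda(x,y)=P(x,y/\lambda)$ preserves $\iota$. It maps the multiples of $\Pi$ for $\tau$ bijectively to those for $\lambda\tau$. So if $P$ attains $k^\star$ at $\tau$, then $P_\lambda$ attains it at $\lambda\tau$.

Moreover, $P_\lambda|_1=P|_{1/\lambda}$ vanishes identically for only finitely many $\lambda$. Thus the set of $\tau$ at which every minimizer has $P|_1\equiv0$ meets each ray in a finite set. This set is Borel, since the conditions involved are semialgebraic once the degree of $P$ is bounded. It is therefore null. Outside it, part (b) applies. ∎

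**Proof of the lower bound in Theorem 3.2.** Consider
$$\Phi=\prod_{i=1}^m\big(e^y-e^{\tau_ix^2/2}\big)=\sum_{l=0}^m(-1)^le^{(m-l)y}\int e^{\mu x}\,d\lambda_l(\mu),$$
where $\lambda_0=\delta_0$ and $\lambda_l=\sum_{|J|=l}\mathcal N(0,\sum_{i\in J}\tau_i)$. For $l\ge1$, replace $\lambda_l$ by its $q$-point Gauss quadrature. This has positive weights and the same moments through order $2q-1$.

The result is a function $F_\nu$ such that $F_\nu-\Phi$ is divisible by $x^{2q}$. The measure $\nu$ has total mass zero. It has $\lceil m/2\rceil q$ negative weights and $1+\lfloor m/2\rfloor q$ positive weights. Since $q\ge2$, both counts are at most $(m+1)q/2\le k$.

As $\Phi|_{\tau_i}=0$, each $F_\nu|_{\tau_i}$ vanishes to order at least $2q$. As $q>m$, the leading term of $F_\nu|_1$ is $x^{2m}\prod_i\frac{1-\tau_i}2\ne0$. Apply Lemma B.2 with $r_0=2m$ and $r_1=2q$. ∎

**Proof of Proposition 3.3.** Let $(\alpha_j,z_j)_{j\le k}$ be the Gauss quadrature of $\mathcal N(0,1)$. Compare $G=\sum_j\alpha_j\delta_{(tz_j,2)}$, with scalings $\tau$, against
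$$G'=\delta_{(0,\,2+\rho_1t^2)},\qquad\tau_i'=\frac{2\tau_i+t^2}{2+\rho_1t^2}.$$
Here $\tau_1'=\tau_1$ and $\tau'\to\tau$, so both level vectors lie in $U$ for small $t$.

The moment generating function of $\pi_{G,\tau_i}$ is $e^{(2\tau_i+t^2)x^2/2}+O(t^{2k})$. It therefore differs from that of $\pi_{G',\tau_i'}$ at order at least $2k$. The moment generating functions of the two policies differ at order exactly 2. Apply Lemma B.1 and Le Cam's bound, with $t$ a small multiple of $n^{-1/(4k)}$. ∎

### B.3 Upper Bounds

**Lemma B.4.** *Along an arc, the order of $E(x)=\sum_{j=1}^{2k}c_je^{\mu_jx+s_jx^2/2}$ is attained by the coefficient of $x^r$ for some $r\le4k-2$.*

*Proof.* Assume $E\ne0$. Multiplying by $e^{Cx^2}$ does not change the least order among any initial segment of the coefficients. So we may assume that all $s_j$ have positive limits.

Then $E$ is the Laplace transform of a signed mixture $t^b(u(z)+o(1))$, where $b=\mathrm{ord}\,E$ and $u\ne0$ is analytic. By (F1), $u$ has at most $4k-2$ sign changes. Some nonzero polynomial $g$ of degree at most $4k-2$ therefore has $gu\ge0$, so $\int gu>0$. Hence $u$ has a nonzero moment of order at most $4k-2$. ∎

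**Lemma B.5.** *Let $\gamma=(2k-1)/m\ge1$, and let $\nu$ be an arc of signed measures with at most $2k$ atoms. Put $\mathsf n(\nu)=\mathrm{ord}\,F_\nu$ and $\mathsf o(\nu)=\min_i\mathrm{ord}\,F_\nu|_{\tau_i}$. Then $\mathsf o(\nu)\le\gamma\,\mathsf n(\nu)$.*

*Proof.* Induct on the number of distinct atoms. For one atom, $\mathsf o=\mathsf n\ge0$.

*Case 1: the atoms have at least two different limits.* Split $\nu=\sum_p\nu_p$ according to the limit $p$. By linear independence of the $e_p$ and of their restrictions, the leading terms of different pieces cannot cancel. So $\mathsf n(\nu)=\min_p\mathsf n(\nu_p)$ and $\mathsf o(\nu)=\min_p\mathsf o(\nu_p)$, and induction applies.

*Case 2: there are at least two atoms, all with the same limit.* Translate one atom to the origin. This multiplies $F_\nu$ by an exponential of order zero, so it changes neither $\mathsf n$ nor $\mathsf o$. Let
$$\lambda=\min_j\min\big(\mathrm{ord}\,\mu_j,\ \tfrac12\mathrm{ord}\,v_j\big)>0.$$
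Let $\tilde\nu$ have the same weights as $\nu$, at the atoms $(t^{-\lambda}\mu_j,t^{-2\lambda}v_j)$. Then $\tilde\nu$ falls under Case 1, and $F_\nu(x,y)=F_{\tilde\nu}(t^\lambda x,t^{2\lambda}y)$.

Let $r$ be the degree of a monomial whose coefficient attains $\mathsf n(\nu)$. If $r<2m$, the degree-$r$ part of the leading term of $F_\nu$ is not divisible by $\Pi$. It survives on some parabola, so $\mathsf o(\nu)\le\mathsf n(\nu)$.

If $r\ge2m$, then $\mathsf n(\nu)\ge\mathsf n(\tilde\nu)+2m\lambda$. Lemma B.4 gives
$$\mathsf o(\nu)\le\mathsf o(\tilde\nu)+(4k-2)\lambda\le\gamma\big(\mathsf n(\tilde\nu)+2m\lambda\big)\le\gamma\,\mathsf n(\nu).\qquad∎$$

We treat two settings together:

- **(I)** $k<k^\star(\rho)$, $\tau'\in\mathcal T$ and $\gamma=1$.
- **(II)** $m\le2k-1$, $\tau'=\tau$ and $\gamma=(2k-1)/m$.

For $G,G'\in\mathcal G_k$, put $\nu=G-G'$. Let $\eta$ be the largest absolute difference between corresponding moments of $\pi_{G,\tau_i}$ and $\pi_{G',\tau_i'}$, over all $i$ and all orders up to $4k-2$.

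**Lemma B.6.** *Let $D=1$. In both settings,*
$$N:=\max_{0\le j,l<2k}\Big|\int\mu^jv^l\,d\nu\Big|+\max_i|\tau_i-\tau_i'|\le C\eta^{1/\gamma}.$$

*Proof.* The second moment of $\pi_{G,\tau_i}$ is at most $1+3\tau_i$, and that of $\pi_{G',\tau_i'}$ is at least $\tau_i'$. So if $\max_i\tau_i'\ge2+6\max_i\tau_i$, which can happen only in (I), then $\eta\ge\frac12\max_i\tau_i'$ and the claim holds. We may therefore assume that $\tau'$ is bounded.

If no constant $C$ works, (F2) gives an arc $(G,G',\tau')$ with $\eta<tN^\gamma$. Define
$$s=\min\Big(\mathrm{ord}\,F_\nu,\ \min_i\mathrm{ord}(\tau_i'-\tau_i)\Big),\qquad E_i=F_G|_{\tau_i}-F_{G'}|_{\tau_i'}.$$
Then $s\le\mathrm{ord}\,N<\infty$. By Lemma B.4,
$$\mathrm{ord}\,E_i\ge\mathrm{ord}\,\eta>\gamma s\quad\text{for all }i.\tag{2}$$
In setting (II), this contradicts Lemma B.5.

Consider setting (I). By (2), every $E_i$ tends to zero. Taking $i=1$ shows that $G$ and $G'$ have the same limit $\sum_p\alpha_p\delta_p$. Here $p=(\mu_p,v_p)$ ranges over all limits of atoms, and $\alpha_p=0$ is allowed. Comparing second moments then shows that $\tau'\to\tau$.

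Let $F_0=\sum_pP_pe_p$ be the coefficient of $t^s$ in $F_\nu$, and let $b_i$ be that in $\tau_i'-\tau_i$. These are not all zero. By (2), the coefficient of $t^s$ in $E_i$ vanishes. By linear independence, this means
$$P_p|_{\tau_i}(x)=\tfrac12\,b_i\alpha_pv_p\,x^2\quad\text{for all }p,i.\tag{3}$$

We claim that all $b_i$ vanish. For $m\le2$ this follows from the definition of $\mathcal T$. Otherwise $b_1=b_2=0$, so the degree-2 part of $P_p$ vanishes on two parabolas. That part is a combination of $x^2$ and $y$, so it is zero. Comparing coefficients of $x^2$ in (3), at a point with $\alpha_p>0$, gives $b_i=0$.

Consequently some $P_p$ is nonzero, and by (3) it is a multiple of $\Pi$. Fix this $p$. We show that $\iota(P_p)\le k$, which contradicts $k<k^\star(\rho)$.

A subspace of dimension $k+1$ contains a nonzero $g$ vanishing on the atoms of $G$, and then $\int g^2d\nu\le0$. The same holds for $G'$ with the opposite sign. So $\iota(F_\nu)\le k$, and passing to the limit of $t^{-s}F_\nu$ gives $\iota(F_0)\le k$.

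For each limit atom $p'$, we have
$$\big(g(\partial)(P_{p'}e_{p'})\big)(0)=\big(g(p'+\partial)P_{p'}\big)(0),$$
which depends on finitely many derivatives of $g$ at $p'$. Choose a polynomial $w$ that equals 1 to sufficiently high order at $p$, and 0 to sufficiently high order at the other limit atoms. Then $Q_{P_p}(g)=Q_{F_0}\big(w\cdot g(\cdot-p)\big)$ for all $g$. Hence $\iota(P_p)\le\iota(F_0)\le k$. ∎

**Proof of Theorem 3.4(a) and of the upper bound in Theorem 3.2.** We first show that, for every $D$,
$$\mathrm{TV}(\pi_G,\pi_{G'})+\max_i|\tau_i-\tau_i'|\le C\eta^{1/\gamma}.\tag{4}$$

Apply Lemma B.6 to the projection onto each unit vector. This bounds the second term of (4). It also bounds the forms
$$M_{jl}(\zeta)=\int(\zeta^\top\mu)^j(\zeta^\top\Sigma\zeta)^l\,d\nu,\qquad j,l<2k,$$
by $C\eta^{1/\gamma}$ on the real unit sphere. By equivalence of norms, their coefficients are at most $C\eta^{1/\gamma}$.

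Take $\zeta=w+\mathrm i\xi$ with $w,\xi\in\mathbb R^D$ and $\|w\|=1$. Let $L_1$ and $L_2$ be the Hermite interpolants of $\exp$, of degree less than $2k$, at the nodes $\zeta^\top\mu$ and $\zeta^\top\Sigma\zeta/2$ respectively. Here $(\mu,\Sigma)$ runs over the $2k$ atoms of $G$ and $G'$. The two sets of nodes have real parts at most $1$ and $(3-\|\xi\|^2)/2$.

By the Hermite–Genocchi formula, divided differences of $\exp$ are bounded by the maximum of $|\exp|$ on the convex hull of the nodes. Write $L_1,L_2$ in Newton form and expand their product in the $M_{jl}$. This gives
$$\Big|\int e^{\zeta^\top a}(\pi_G-\pi_{G'})(a)\,da\Big|=\Big|\int L_1(\zeta^\top\mu)\,L_2(\zeta^\top\Sigma\zeta/2)\,d\nu\Big|\le C\eta^{1/\gamma}(1+\|\xi\|)^Ce^{-\|\xi\|^2/2}.$$
Fourier inversion in $\xi$ yields $e^{w^\top a}|\pi_G-\pi_{G'}|(a)\le C\eta^{1/\gamma}$. Taking $w=a/\|a\|$ and integrating over $a$ proves (4).

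Now let $(G',\tau')$ be the moment estimator, with all levels fixed in setting (II). The true parameters are feasible, so $\eta$ is at most twice the largest sampling error among the finitely many empirical moments. Hence $\mathbb E\eta\le Cn^{-1/2}$ uniformly in $G$. Jensen's inequality and $|\hat\rho_i-\rho_i|\le|\hat\tau_i-\tau_i|$ give both claims. ∎

**Proof of Remark 3.6.** For densities $f,f'$, the Cauchy–Schwarz inequality gives
$$\Big(\int g\,(f-f')\Big)^2\le2\,\|\sqrt f-\sqrt{f'}\|_2^2\int g^2(f+f').$$
We have $\|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(f\|f')$. So $\eta^2\le C\Delta$ for $\tau'$ in any bounded set, and (4) gives the claim there. As $\tau_i'\to\infty$, the distance $\mathrm{TV}(\pi_{G,\tau_i},\pi_{G',\tau_i'})$ tends to 1 uniformly in $G,G'$. Pinsker's inequality then gives $\Delta\ge c$ outside a large bounded set.

In the other direction, the pairs built for Theorem 3.4(b) have $\mathrm{TV}\ge ct^r$ and $\Delta\le Ct^{2r+2}$. ∎

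### B.4 Counting Expertise Levels

**Proof of Proposition 3.5.** A nonzero multiple $P$ of $\Pi$ has degree at least $2m$ in $x$. So $\dim V_P\ge2m+1$, and (1) gives $k^\star\ge m+1$.

Since $\Pi$ has degree $2m$, the form $Q_\Pi$ vanishes on the span of the monomials of degree greater than $m$. A definite subspace meets this span trivially. Hence
$$\iota(\Pi)\le\sum_{j=0}^m\big(\lfloor j/2\rfloor+1\big)=\lfloor(m+2)^2/4\rfloor.$$

For the remaining claims, assume that $\tau_1,\dots,\tau_m$ are algebraically independent over $\mathbb Q$. This excludes a null set. Let $P$ attain $k^\star$, and let $r$ be its degree. Its top homogeneous part is $\lim_{\lambda\to\infty}\lambda^{-r}P(\lambda x,\lambda^2y)$. This part is a multiple of $\Pi$ and has no larger $\iota$. So we may take $P$ homogeneous.

Let $S=\mathbb R[\mu,v]$, whose degree-$j$ part $S_j$ has dimension $\lfloor j/2\rfloor+1$. By (F3), $\mathrm{Ann}(P)=(g_1,g_2)$, with degrees $d_1\le d_2$. The Hilbert series of $S/\mathrm{Ann}(P)$ is
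$$\frac{(1-z^{d_1})(1-z^{d_2})}{(1-z)(1-z^2)}.$$
Therefore
$$\dim V_P=d_1d_2/2,\qquad r=d_1+d_2-3.\tag{5}$$
The degrees $d_1,d_2$ are not both odd, because $\mu$ divides every homogeneous polynomial of odd degree.

We count the coefficients needed to specify the ideal.

- If $d_1<d_2$, subtract a multiple of $g_1$ to clear $\dim S_{d_2-d_1}$ coefficients of $g_2$. Then scale one coefficient of each generator to 1. The number of coefficients left is
$$\lfloor d_1/2\rfloor+\lfloor d_2/2\rfloor-\lfloor(d_2-d_1)/2\rfloor-1=d_1-1.$$
- If $d_1=d_2$, this degree is even. Putting $g_1,g_2$ in reduced echelon form leaves $2(d_1/2-1)=d_1-2$ coefficients.

Let $L$ be the field generated over $\mathbb Q$ by the coefficients left. The space $\mathrm{Ann}(P)\cap S_r$ is a hyperplane defined over $L$, and it determines $P$ up to a scalar. So we may assume $P\in L[x,y]$.

Each $\tau_i/2$ is a root of the nonzero polynomial $P(1,y)$, and is therefore algebraic over $L$. Thus $L$ has transcendence degree at least $m$. It follows that either $d_2>d_1\ge m+1$ or $d_1=d_2\ge m+2$. In both cases, (1) and (5) give
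$$k^\star\ge d_1d_2/4\ge(m+1)(m+2)/4.$$

Finally, let $m=2$, so that $3\le k^\star\le\iota(\Pi)\le4$. If $k^\star=4$, then $k^\star=\iota(\Pi)$. If $k^\star=3$, then $d_1d_2\le12$, which forces $(d_1,d_2)=(3,4)$ and $r=4$. So $P$ is a scalar multiple of $\Pi$, and again $k^\star=\iota(\Pi)$. ∎

**Proof of Theorem 3.1.** Every $\tau_i$ exceeds 1, so $\Pi|_1\not\equiv0$. Part (a) follows from Proposition 3.5 and Theorem 3.4(b) with $P=\Pi$. Part (b) and the first claim of (c) follow from Proposition 3.5 and Theorem 3.4(a). Part (d) follows from the same results and Appendix A.

It remains to construct slow levels when $m<k$. Let $z_1<\dots<z_m$ be the positive zeros of the probabilists' Hermite polynomial $\mathrm{He}_{2m}$. Choose $0<b<z_m^{-2}$ and set $\rho_i=bz_i^2$. The measure
$$\nu=\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}\delta_{(j,\,-bj^2)}$$
has total mass zero and at most $m+1\le k$ weights of each sign. The coefficient of $x^r$ in $F_\nu|_\tau$ is
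$$\frac{(b\tau)^{r/2}}{r!}\,\mathrm{He}_r\big((b\tau)^{-1/2}\big)\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}j^r.$$

The sum is a central difference of order $2m$. It vanishes for $r<2m$ and for odd $r$, but not for $r=2m$. At $r=2m$, the Hermite factor vanishes for every $\tau=\tau_i$. It does not vanish for $\tau=1$, since $b^{-1/2}>z_m$. Lemma B.2 with $r_0=2m$ and $r_1=2m+2$ gives $R_n\ge cn^{-m/(2m+2)}$. ∎
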